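\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathcal{N}}
\newcommand{\fp}{\mathrm{FP}^{\mathrm{NP}[\log n]}}

\title{Causal Explanations for a Classifier That Only Adds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal explanation of an image classification is a minimal set of pixels
that keeps the label when all other pixels are masked. Chockler, Kelly,
Kroening and Sun proved that recognizing such a set is co-NP-complete. Their
proof, like the classical one for minimal models, plants a solution in a
Boolean formula and then analyzes the modified formula.

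We give a proof in which nothing is planted. The classifier is fixed: it adds
up the pixels. The image is a subset-sum instance with the sign of the target
reversed. The argument takes a few lines, and it also covers causal models
given by Boolean formulas.
\end{abstract}

\section{Introduction}\label{sec:intro}

One way to learn why a classifier gave an image its label is to hide parts of
the image and see whether the label survives. \citet{CKKS26} formalize this
practice in the theory of actual causality. Their central complexity result,
Theorem~B.2, says that deciding whether a set of pixels is an explanation is
co-NP-complete. It motivates their approximation algorithm, and later hardness
results are derived from it \citep{KC25}.

Two questions guide this note:
\begin{description}
\item[RQ1] Can the theorem be proved without designing a classifier for each
instance of a hard problem?
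\item[RQ2] Does such a proof give the whole theorem, including the case of
causal models written as Boolean formulas?
\end{description}

We answer both positively by looking at the pixels that are masked. If the
classifier returns the sum of the pixels, then masking a set preserves the
label exactly when that set sums to zero. So \emph{the whole image is an
explanation if and only if no nonempty set of its pixels sums to zero}, and
this is the complement of the subset-sum problem.

Section~\ref{sec:related} reviews earlier proofs, and
Section~\ref{sec:background} fixes the definitions. Section~\ref{sec:proof}
contains the proof, an example and a comparison. Appendix~\ref{app:resp}, on
which nothing else depends, treats the companion theorem of \citet{CKKS26}
about responsibility.

\section{Related Work}\label{sec:related}

The closest earlier arguments are of two kinds, logical and arithmetical.

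The logical ones start from a formula $\varphi(X_1,\dots,X_n)$ and alter it so
that the all-true assignment is its only model exactly when $\varphi$ is
unsatisfiable. \citet{CKKS26} use
\begin{equation}\label{eq:xor}
\varphi\oplus(X_1\wedge\dots\wedge X_n).
\end{equation}
When the causal model is a formula, its explanations are its minimal models,
and \citet{Cad92} had already shown that checking minimality of a model is
co-NP-complete. The usual reduction for that problem takes a fresh variable
$u$ and forms
\begin{equation}\label{eq:switch}
(\neg u\wedge\varphi)\vee(u\wedge X_1\wedge\dots\wedge X_n).
\end{equation}
This is the simplest previous proof known to us. For probabilistic sufficient
reasons, \citet{BHK26} likewise modify a formula, encode it as a classifier,
and ask whether the full feature set is minimal. \citet{SGM26} obtain hardness
for fixed graph neural networks, under a different notion of sufficiency that
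quantifies over all completions of a partial input.

On the arithmetical side, it is folklore that appending the negated target
turns a subset-sum instance into a question about nonempty zero-sum subsets.
A close relative of our problem, recognizing minimal solutions of homogeneous
linear Diophantine systems, is also known to be co-NP-complete; see
\citet{DHJ02} and the references there.

We take the whole-image candidate from the first group and the zero-sum trick
from the second. Our contribution is the observation that the definition of an
explanation, applied to addition, already is the zero-sum problem. We use no
result about explanations, minimal models or minimal solutions.

\section{Background on Causal Explanations}\label{sec:background}

The setting is that of \citet[Section~4]{CKKS26}. An image is a tuple
$x=(x_0,\dots,x_n)$ of pixels, each a vector of $d\ge1$ channel values, and a
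classifier $\N$ maps images to labels. The binary causal model $M_{\N,x}$ has
causally independent variables $v_0,\dots,v_n$, where $v_i=0$ means that pixel
$i$ is masked, and an output variable $O$ with the equation
\[
O=1\iff \N(v_0x_0,\dots,v_nx_n)=\N(x).
\]
Call a set $E\subseteq\{0,\dots,n\}$ \emph{sufficient} if $O=1$ when exactly
the pixels outside $E$ are masked. The whole image is always sufficient.

\begin{definition}[Explanation; \citealp{CKKS26}, Definition~4.1]
\label{def:exp}
A set of pixels is a \emph{(single-context) explanation} of $\N(x)$ if it is
sufficient (EXIM1) and none of its strict subsets is sufficient (EXIM2).
\end{definition}

An instance of the decision problem consists of a model and a set $E$.
\citet{CKKS26} assume that $O$ can be evaluated in polynomial time, and they
regard its equation as a Boolean formula. We make the first assumption
throughout, and prove the theorem both with and without the second.

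The main proof needs one textbook fact. Reductions between decision problems
are polynomial-time many-one, and integers are written in binary.

\begin{fact}[\citealp{Kar72}; \citealp{GJ79}, problems SP13 and SP2]
\label{fact:karp}
Given nonzero vectors $a_1,\dots,a_n,t\in\mathbb{Z}_{\ge0}^d$, it is
NP-complete to decide whether $\sum_{i\in I}a_i=t$ for some
$I\subseteq\{1,\dots,n\}$. This holds when $d=1$ \textup{(\textsc{Subset
Sum})}, and it also holds when all $a_i\in\{0,1\}^d$ and $t=(1,\dots,1)$
\textup{(\textsc{Exact Cover})}.
\end{fact}

\section{The Complexity of Explanations}\label{sec:proof}

\subsection{The Theorem and Its Proof}

The following theorem answers \textbf{RQ1} and \textbf{RQ2}.

\begin{theorem}\label{thm:main}
Deciding whether a given set of pixels is an explanation is co-NP-complete.
Hardness holds for the fixed classifier $\N(y)=\sum_i y_i$ with the whole
image as the candidate, even if the equation for $O$ must be supplied as a
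formula in conjunctive normal form (CNF).
\end{theorem}

\begin{proof}
\emph{Membership.} A set is not an explanation iff it is insufficient or has a
sufficient strict subset. After guessing the subset, we can check this with
two evaluations of $O$.

\emph{Hardness.} Given an instance of either problem in Fact~\ref{fact:karp},
take the image
\[
x=(-t,a_1,\dots,a_n).
\]
Masking a set $D$ of pixels subtracts their sum from the label, so
\begin{equation}\label{eq:zero}
O=1\iff\sum_{i\in D}x_i=0.
\end{equation}
Thus the whole image fails to be an explanation iff some nonempty $D$ sums to
zero. The $a_i$ are nonnegative and nonzero, so such a $D$ must include the
pixel $-t$. Hence it exists iff some of the $a_i$ sum to $t$.

\emph{Writing $O$ as a formula.} For an \textsc{Exact Cover} instance,
coordinate $j$ of the sum in~\eqref{eq:zero} vanishes iff
$v_0+\sum_{i:\,a_{ij}=1}(1-v_i)=1$, that is, iff exactly one of the literals
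$v_0$ and $\neg v_i$ (for $a_{ij}=1$) is true. ``Exactly one'' takes one clause
for ``at least one'' and a clause per pair for ``not both''. So $O$ is a CNF
with $O(dn^2)$ literals, constructible in polynomial time.
\end{proof}

\subsection{Illustrative Example}

Take the numbers $3,5,9$. With target $8$ the image is $(-8,3,5,9)$, and its
label is $9$. Masking any single pixel changes the label, but masking the
first three together does not, so the whole image is not an explanation. With
target $7$ the image is $(-7,3,5,9)$. No subset of $\{3,5,9\}$ sums to $7$, so
masking any nonempty set changes the label, and the whole image is an
explanation.

\subsection{Discussion}

\paragraph{What has been simplified.}
The earlier proofs are short too, but each has a step that ours omits. An
arbitrary formula need not accept the candidate, so~\eqref{eq:xor}
and~\eqref{eq:switch} graft a conjunction onto it, and the proof must then
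work out which assignments satisfy the result. With~\eqref{eq:xor} there is
also a small exception to handle. If the all-true assignment satisfies
$\varphi$, then $O=0$ on the unmasked image, which cannot happen in a model
$M_{\N,x}$.

In our proof the candidate is sufficient because $\N(x)=\N(x)$, and
equation~\eqref{eq:zero} describes every mask at once. The reduction from
subset sum to images changes one sign and copies the rest. We start from one
of Karp's problems in place of satisfiability; like satisfiability, it is a
plain existence question with no minimality condition. \textsc{Exact Cover}
alone gives all of Theorem~\ref{thm:main}, while \textsc{Subset Sum} shows that
the fixed classifier is hard already on one channel.

\paragraph{Other conventions.}
Definition~\ref{def:exp} depends only on the equation for $O$, and each of the
following changes leaves~\eqref{eq:zero} intact.
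\begin{itemize}
\item To mask with a value $m\ne0$, add $m$ to every pixel of $x$.
\item To use black-and-white images, take the all-ones image and the
classifier $y\mapsto\sum_i y_ix_i$, so that the instance becomes the weights.
\item To have only two labels, let the classifier report whether the sum $s$
equals $c=\N(x)$. For $d=1$ this is the test
$\mathrm{ReLU}(s-c)+\mathrm{ReLU}(c-s)<1/2$, a network with two hidden neurons.
\end{itemize}
In the last two variants the parameters of the classifier depend on the
instance.

\section{Conclusions and Future Work}

Recognizing causal explanations is co-NP-complete because masked pixels can
cancel one another, and addition is enough to make them do so. For the fixed
sum classifier, the reduction needs either the precision or the number of
channels to grow: if both are bounded, there are polynomially many partial
sums and dynamic programming applies. It would be interesting to know which
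pooling architectures remain tractable under such bounds.

\appendix
\section{The Complexity of Sufficient Responsibility}\label{app:resp}

The \emph{degree of sufficient responsibility} of a pixel is $1/|E|$ for a
smallest explanation $E$ containing it, and $0$ if there is none.
Theorem~B.4 of \citet{CKKS26} states that computing this degree is complete
for $\fp$, the functions computable in polynomial time with logarithmically
many NP queries. The statement has two readings. Its proof searches for the
size $k$ of a smallest explanation, which gives the \emph{largest} degree of
any pixel: $1/k$, or $0$ if $k=0$.

Under this reading, looking at the masked pixels again gives a short proof. We
use metric reductions, in which $g$ reduces to $f$ if $g(z)=S(z,f(R(z)))$ for
polynomial-time $R$ and $S$. Computing the clique number $\omega(G)$ of a graph
is $\fp$-complete under these reductions \citep{Kre88}.

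\begin{proposition}
Computing the largest degree of sufficient responsibility is $\fp$-complete.
\end{proposition}

\begin{proof}
A smallest sufficient set is an explanation, so binary search finds $k$ using
the NP query ``is there a sufficient set of size at most $\ell$?''. For
hardness, let $G$ be a graph on $\{1,\dots,n\}$. Take the all-ones image and
the classifier $y_0\wedge\bigwedge(y_i\vee y_j)$, where the conjunction runs
over the pairs of distinct nonadjacent vertices. The label survives iff pixel
$0$ is visible and the masked pixels form a clique. The largest degree is
therefore $1/(n+1-\omega(G))$.
\end{proof}

The other reading asks for the degree of a \emph{specified} pixel. By the next
proposition, that function is not in $\fp$ unless
$\Sigma_2^P=\mathrm{P}^{\mathrm{NP}}$. The proposition and its proof adapt the
result of \citet{EG93} on atoms that are true in some minimal model.

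\begin{proposition}
Deciding whether a specified pixel has positive degree is $\Sigma_2^P$-hard.
\end{proposition}

\begin{proof}
Deciding the truth of $\exists Y\,\forall Z\,\psi(Y,Z)$, for a Boolean formula
$\psi$, is $\Sigma_2^P$-complete \citep{Wra76}. Take the all-ones image with
pixels $Y_i$, $Y_i'$, $Z_j$ and $p$, and the classifier
\[
\bigwedge_i(Y_i\vee Y_i')\ \wedge\
\Bigl(\psi(Y,Z)\rightarrow\bigl(p\wedge\bigwedge_j Z_j\bigr)\Bigr).
\]
The image has label $1$, so the sufficient sets are the models of this formula.

Suppose that $\forall Z\,\psi(\alpha,Z)$ holds. Let $E$ consist of $p$, all
$Z_j$, the $Y_i$ with $\alpha_i=1$ and the $Y_i'$ with $\alpha_i=0$. Then $E$
is sufficient. A sufficient subset must keep the chosen member of every pair
$Y_i,Y_i'$. It therefore satisfies $\psi$, and so keeps $p$ and all $Z_j$.
Hence $E$ is an explanation containing $p$.

Conversely, let $E$ be an explanation containing $p$, and let $\alpha$ be its
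assignment to $Y$. Since $E\setminus\{p\}$ is insufficient, $E$ satisfies
$\psi$ and thus contains all $Z_j$. If some $\psi(\alpha,\beta)$ were false,
removing $p$ and the $Z_j$ with $\beta_j=0$ would leave a sufficient strict
subset. Hence $\forall Z\,\psi(\alpha,Z)$ holds.
\end{proof}

\end{document}
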